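# Dual attainability in polynomial optimization under second-order sufficiency alone

Claude

*Autonomous unpublished manuscript*

**Abstract.** Schachinger and Bomze proved that the copositive dual of a quadratic program over a product of simplices is attained if the primal solution is unique. We prove a theorem of this kind for polynomial objectives of any degree, compact feasible sets given by polynomial matrix inequalities, and semidefinite duals. Uniqueness is replaced by the second-order sufficient condition, in the weak form where the Lagrange multiplier may depend on the critical direction. From the constraints and a bound on the feasible set we write down an equivalent system of equations of polynomial size. For every objective that satisfies the condition at all its global minimizers, Lasserre's hierarchy for this system is exact at a finite level, and both primal and dual are attained. No constraint qualification and no strict complementarity are needed. For scalar constraints, a power of one explicit denominator can replace the additional variables. For scalar constraints satisfying the Mangasarian–Fromovitz condition, the result covers all growth orders below three at isolated minimizers. We show that in general no objective-independent semidefinite hierarchy covers order three.

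*Key words and phrases.* Dual attainability, finite convergence, sums of squares, second-order conditions.

## 1. Introduction

By the Frank–Wolfe theorem, a quadratic function that is bounded below on a polyhedron attains its infimum there. The conic duals of such problems come with no such guarantee. Schachinger and Bomze [18] showed that the copositive dual of a quadratic program over a product of simplices may have no solution, and that it has one if the primal solution is unique. They do not assume strict complementarity. This suggests a general principle: minimizers that are isolated for second-order reasons should admit an exact dual certificate, however degenerate they are otherwise. The exact penalization argument of [18] breaks down for nonquadratic objectives and for curved feasible sets, and the copositive cone is intractable. Here we establish the principle for polynomial programs with compact feasible sets, using semidefinite duals.

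The closest general result known to us is due to Nie [14], who builds on Scheiderer [19] and Marshall [13]. He proves finite convergence of Lasserre's hierarchy [11] if three conditions hold at every global minimizer: linear independence of the active gradients, strict complementarity, and second-order sufficiency. Huang and Nie [10] prove the analogue for matrix inequalities. Beyond these hypotheses, certificates have been found for special families of copositive matrices; see Schweighofer and Vargas [22] and Baek and Vargas [2]. A different approach appends the optimality conditions to the constraints; see Demmel et al. [7] and Nie [15]. It needs no second-order condition, but its constraints change with the objective. It therefore does not provide a convex cone of certificates, which is needed when the polynomial is itself the variable of a conic program.

Section 2 shows that second-order sufficiency does not give attainability for the usual duals, and introduces a reformulation that is independent of the objective. Section 3 contains the main result: after this reformulation, the first two of Nie's three conditions can be dropped, for scalar and matrix constraints alike. The proof combines the pure-state method of Burgdorf et al. [5] with an analysis of two rank conditions on the constraints. Section 4 shows that three natural weakenings of the remaining hypothesis fail for every objective-independent semidefinite hierarchy.

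## 2. Polynomial programs with degenerate solutions

Let $\mathcal S$ be the space of symmetric $m\times m$ matrices with a fixed block-diagonal structure, and put $N=\dim\mathcal S$ and $X\bullet Y=\operatorname{trace}(XY)$. Given a polynomial $f\in\mathbb R[x]=\mathbb R[x_1,\dots,x_n]$ and a polynomial map $G:\mathbb R^n\to\mathcal S$, we consider

$$f^*=\min\{f(x):x\in F\},\qquad F=\{x\in\mathbb R^n:G(x)\succeq0\}. \tag{1}$$

**Throughout, $F$ is nonempty and contained in a ball $\{\|x\|\le R\}$.** We speak of *scalar constraints* if all blocks have size one, so that $G=\operatorname{Diag}(g_1,\dots,g_m)$. An equation is written as two inequalities.

Fix $\bar x\in F$. Write $\bar G=G(\bar x)$, let $\bar G^\dagger$ be its pseudoinverse, and let $G'(d)$ and $G''(d)$ be the first and second derivatives of $t\mapsto G(\bar x+td)$ at $t=0$. A *multiplier* is a matrix $\Lambda\in\mathcal S$ with

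$$\Lambda\succeq0,\qquad \bar G\Lambda=0,\qquad \Lambda\bullet G'(d)=d^\top\nabla f(\bar x)\quad\text{for all }d\in\mathbb R^n .$$

A direction $d$ is *critical* if $d^\top\nabla f(\bar x)=0$ and $v^\top G'(d)v\ge0$ for all $v\in\ker\bar G$. Put

$$\Theta(d)=G''(d)-2G'(d)\bar G^\dagger G'(d),\qquad q_\Lambda(d)=d^\top\nabla^2f(\bar x)d-\Lambda\bullet\Theta(d).$$

For scalar constraints, $q_\Lambda$ is the Hessian form of the Lagrangian. The *second-order sufficient condition* at $\bar x$ is the following.

> **(SOSC)** A multiplier exists, and for every critical $d\neq0$ there is a multiplier $\Lambda$ with $q_\Lambda(d)>0$.

Under Robinson's constraint qualification, (SOSC) is equivalent to quadratic growth at $\bar x$; see Bonnans and Shapiro [4, Section 5.3].

If $f$ is quadratic and the constraints are scalar and affine, then (SOSC) holds at every isolated global minimizer. Indeed, a multiplier exists, every critical $d$ is a feasible direction, and $f(\bar x+td)=f^*+\frac12t^2q_\Lambda(d)$. For the simplex this is noted by Laurent and Vargas [12]. Thus (SOSC) includes the uniqueness hypothesis of [18].

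A *preordering* of a commutative ring is a subset that contains all squares and is closed under sums and products. Let $T(g)$ be the preordering of $\mathbb R[x]$ generated by $g_1,\dots,g_m$. Even if all products of constraints are included, a dual solution of Lasserre's hierarchy with value $f^*$ exists only if $f-f^*\in T(g)$.

**Proposition 2.1.** *In each of the following situations, (SOSC) holds at all global minimizers.*

*(a) There is a quadratic program over a product of simplices, with exactly two solutions, whose copositive dual from [18] is not attained.*

*(b) Let $\Delta=\{x\in\mathbb R^5_+:\sum_i x_i\le1\}$, and let $g$ be any finite list of polynomials that are nonnegative on $\Delta$. Then some quadratic form $f$ has the origin as its only minimizer over $\Delta$, but $f\notin T(g)$.*

*(c) There is a problem with scalar constraints and a unique minimizer, at which the Mangasarian–Fromovitz condition and strict complementarity hold, such that $f-f^*\notin T(g)$.*

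*Proof.* (a) We modify the example in [18, Proposition 2.1]. Minimize

$$f=x_1x_2+(x_1-x_2)(x_1+x_2-x_3)$$

subject to $x\ge0$ and $x_1+x_2=x_3=1$. The solutions are $(1,0,1)$ and $(0,1,1)$, with value zero. A dual solution would be a triple with $a+2b+c=0$ such that

$$f-a(x_1+x_2)^2-2b(x_1+x_2)x_3-cx_3^2\ge0\quad\text{on }\mathbb R^3_+ .$$

This form vanishes at both solutions, and hence so does its derivative with respect to $x_3$. We get both $2b+2c=-1$ and $2b+2c=1$.

(b) Suppose that $T(g)$ contains every strictly copositive form $f$. Write $f=\sum_i\sigma_ip_i$, where the $\sigma_i$ are sums of squares and the $p_i$ are the products of sublists of $g$. Each term lies between $0$ and $f$ on $\Delta$, so it vanishes to second order at the origin.

If $\sigma_i(0)=0$, the quadratic part of $\sigma_ip_i$ is positive semidefinite. Otherwise $p_i$ vanishes to second order, and that quadratic part is a positive multiple of the quadratic part of $p_i$, which is copositive.

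Hence all strictly copositive matrices lie in the sum of the semidefinite cone and finitely many copositive rays. This sum is closed, because the copositive cone is pointed, so it is the whole copositive cone. But the positive diagonal scalings of the Horn matrix span infinitely many extreme rays of that cone which are not semidefinite; see Hall and Newman [9].

(c) The example is of the type used by Anitescu [1]. Let $Q_1,\dots,Q_4$ be the forms $\pm2x_1x_2$ and $\pm(x_1^2-x_2^2)$, and put

$$g_i=x_3-Q_i\quad(i\le4),\qquad g_5=1-x_3,\qquad f=x_3-\tfrac12(x_1^2+x_2^2).$$

Since $\max_iQ_i\ge(x_1^2+x_2^2)/\sqrt2$, the set $F$ is compact and the origin is the only minimizer. All active gradients equal $(0,0,1)^\top$, and every convex weighting of $g_1,\dots,g_4$ is a multiplier. The same inequality therefore gives (SOSC).

Suppose $f\in T(g)$, and set $x_3=0$ in a representation. Then $-\frac12(x_1^2+x_2^2)$ is a semidefinite form plus a linear combination of the $Q_i$. This is impossible, since the $Q_i$ have trace zero. □

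By part (b), adding finitely many valid inequalities does not help. We add variables instead. Define a linear map $C(x):\mathcal S\to\mathbb R^n\times\mathcal S$ by

$$C(x)\Lambda=\Big(\big(\Lambda\bullet\partial_iG(x)\big)_{i=1}^n,\ G(x)\Lambda+\Lambda G(x)\Big), \tag{2}$$

and regard it as an $(n+N)\times N$ matrix of polynomials. For scalar constraints this is, up to scaling, the matrix that Nie [15] uses to express multipliers. He assumes that it has full column rank. We make no such assumption, and will use that the difference of two multipliers at $\bar x$ lies in $\ker C(\bar x)$.

Introduce variables $x_0\in\mathbb R$, $y\in\mathbb R^m$ and $\sigma\in\mathbb R^N$, square matrices $U,V,W$ of orders $m$, $n+N$, $N$, and scalars $c_{ij},s_{ij}$ for $1\le i<j\le m+N$. Abbreviate $\tau=(y_1^2,\dots,y_m^2,\sigma_1,\dots,\sigma_N)$. The reformulated constraints are

$$
\begin{gathered}
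x_0^2+\|x\|^2=R^2,\qquad U^\top U=I,\qquad V^\top V=I,\qquad W^\top W=I,\\
G(x)=U\operatorname{Diag}(y_1^2,\dots,y_m^2)\,U^\top,\qquad
C(x)=V\begin{bmatrix}\operatorname{Diag}(\sigma)\\0\end{bmatrix}W^\top,\\
c_{ij}^2+s_{ij}^2=1,\qquad s_{ij}\tau_i=c_{ij}\tau_j\qquad(i<j).
\end{gathered}
\tag{3}
$$

So we diagonalize $G$ and $C$, and record the ratio of any two diagonal entries as a point on a circle. The system has $O((n+N)^2)$ variables and equations, and degree at most $\max\{4,\deg G\}$. It does not involve $f$.

Let $\zeta$ collect all the variables, and write (3) as $E_j(\zeta)=0$. Let $K_r$ be the cone of polynomials $\sigma_0+\sum_j\lambda_jE_j$, where $\sigma_0$ is a sum of squares, the $\lambda_j$ are polynomials, and all terms have degree at most $2r$. For $2r\ge\deg f$, level $r$ of Lasserre's hierarchy for (3) is the primal-dual pair of semidefinite programs

$$\inf\{L(f):L\in\mathbb R[\zeta]_{2r}^*,\ L(1)=1,\ L\ge0\text{ on }K_r\}, \tag{4}$$

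$$\sup\{\gamma:f-\gamma\in K_r\}. \tag{5}$$

Given a preordering $T$ of an $\mathbb R$-algebra $A$, call $b\in A$ *bounded* if $M\pm b\in T$ for some real $M$. The bounded elements form a subalgebra, which contains $b$ whenever $M-b^2\in T$ for some $M$; see [13, Section 5.2]. If all elements are bounded, $T$ is *Archimedean*.

**Proposition 2.2.** *For the system (3),*

*(a) the real solution set projects onto $F$;*

*(b) the sums of squares in $\mathbb R[\zeta]/(E_j)_j$ form an Archimedean preordering;*

*(c) for every $f$, the values of (4) and (5) tend to $f^*$ as $r\to\infty$.*

*Proof.* (a) The equations imply $G(x)\succeq0$. Conversely, for $x\in F$ choose $x_0$, a spectral decomposition of $G(x)$ and a singular value decomposition of $C(x)$. Then let $(c_{ij},s_{ij})$ be a unit vector of which $(\tau_i,\tau_j)$ is a multiple.

(b) The variables $x_0,x,U,V,W,c,s$ are bounded because of the sphere equations. Hence so are $y_i^2=(U^\top GU)_{ii}$ and $\sigma_i=(V^\top CW)_{ii}$, and therefore also $y_i$.

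(c) Evaluation at a solution of (3) is feasible for (4), so both values are at most $f^*$. By Schmüdgen's theorem [21], every $\gamma<f^*$ is feasible for (5) when $r$ is large. □

The gap thus closes in the limit for every objective. It remains to see when $\gamma=f^*$ itself is feasible for (5).

## 3. Rank conditions and dual attainability

We first express the curvature term $\Theta$ through valid polynomial inequalities. This is a polynomial version of the usual Schur complement reduction.

**Lemma 3.1.** *Let $\bar x\in F$. For $v\in\ker\bar G$ define the polynomial*

$$g_v=w^\top Gw,\qquad w(x)=v-\bar G^\dagger G(x)v .$$

*Then*

$$g_v(\bar x+d)=v^\top G'(d)v+\tfrac12v^\top\Theta(d)v+O(\|d\|^3). \tag{6}$$

*If $\Lambda=\sum_jv_jv_j^\top$ is a multiplier and $g_\Lambda=\sum_jg_{v_j}$, then*

$$f(\bar x+d)-f(\bar x)-g_\Lambda(\bar x+d)=\tfrac12q_\Lambda(d)+O(\|d\|^3). \tag{7}$$

*Proof.* Put $H=G(\bar x+d)-\bar G$. Since $Gv=Hv$, we have

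$$g_v=v^\top Hv-2v^\top H\bar G^\dagger Hv+v^\top H\bar G^\dagger(\bar G+H)\bar G^\dagger Hv
=v^\top Hv-v^\top H\bar G^\dagger Hv+O(\|d\|^3).$$

Expanding $H$ gives (6). The vectors $v_j$ lie in $\ker\bar G$, and summing (6) over them gives (7). □

For $0\le k\le m$ and $0\le l\le N$, let $\mathcal M_{kl}$ be the list of all minors of order $k+1$ of $G$ and all minors of order $l+1$ of $C$. We include the zero polynomial, so that the list is never empty. Put

$$\mathcal M(\bar x)=\mathcal M_{kl}\quad\text{with }k=\operatorname{rank}G(\bar x),\ l=\operatorname{rank}C(\bar x).$$

All members of $\mathcal M(\bar x)$ vanish at $\bar x$. The next lemma says that in directions where they vanish to first order, the choice of multiplier does not matter.

**Lemma 3.2.** *Suppose that a multiplier exists at $\bar x\in F$, and that $t^\top\nabla p(\bar x)=0$ for all $p\in\mathcal M(\bar x)$. Then $v^\top G'(t)v=0$ for all $v\in\ker\bar G$, the direction $t$ is critical, and $q_\Lambda(t)$ has the same value for all multipliers $\Lambda$.*

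*Proof.* Let $B$ be a polynomial matrix of rank $k$ at $\bar x$, whose minors of order $k+1$ have derivative zero in direction $t$. Constant invertible row and column operations preserve the span of these minors, so we may assume $B(\bar x)=\left[\begin{smallmatrix}I_k&0\\0&0\end{smallmatrix}\right]$. The minor that borders $I_k$ by row $i$ and column $j$ has derivative $B'(t)_{ij}$. Hence

$$B'(t)\ker B(\bar x)\subseteq\operatorname{range}B(\bar x). \tag{8}$$

For $B=G$ this is the first assertion. It implies $t^\top\nabla f(\bar x)=\Lambda\bullet G'(t)=0$, so $t$ is critical.

Now let $\Gamma$ be the difference of two multipliers. By (8) with $B=C$, there is $\Omega\in\mathcal S$ with $C'(t)\Gamma+C(\bar x)\Omega=0$. Take the inner product of the first component with $t$, and write $G'$ for $G'(t)$. We obtain

$$\Gamma\bullet G''(t)+\Omega\bullet G'=0,\qquad G'\Gamma+\Gamma G'+\bar G\Omega+\Omega\bar G=0 . \tag{9}$$

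Split all matrices into blocks, with index $1$ for the range of $\bar G$ and index $0$ for its kernel. Then $\bar G_{11}\succ0$ and $G'_{00}=0$, and $\Gamma$ vanishes outside its $00$-block. The second equation in (9) gives

$$\bar G_{11}\Omega_{11}+\Omega_{11}\bar G_{11}=0,\qquad G'_{10}\Gamma_{00}+\bar G_{11}\Omega_{10}=0 .$$

Thus $\Omega_{11}=0$, and

$$\Omega\bullet G'=2\operatorname{trace}(G'_{01}\Omega_{10})=-2\,\Gamma\bullet(G'\bar G^\dagger G').$$

The first equation in (9) now reads $\Gamma\bullet\Theta(t)=0$. □

We need a known membership criterion. Let $A$ be a finitely generated commutative $\mathbb R$-algebra with an Archimedean preordering $T$. Let $X_T$ be the set of $\mathbb R$-algebra homomorphisms $\chi:A\to\mathbb R$ that are nonnegative on $T$. Let $I$ be an ideal and $u\in I\cap T$. A *test state* at $\chi\in X_T$ is a linear map $\varphi:I\to\mathbb R$ with

$$\varphi\ge0\text{ on }I\cap T,\qquad\varphi(u)=1,\qquad\varphi(bp)=\chi(b)\varphi(p)\quad(b\in A,\ p\in I). \tag{10}$$

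**Lemma 3.3** (Burgdorf et al. [5], in the form of [22, Theorem 27]). *Suppose that $u\pm p\in T$ for all $p$ in a generating set of $I$. Let $f\in I$ satisfy $\chi(f)\ge0$ for all $\chi\in X_T$. Whenever $\chi(f)=0$, assume that $\chi(u)=0$ and that $\varphi(f)>0$ for all test states $\varphi$ at $\chi$. Then $f-\varepsilon u\in T$ for some $\varepsilon>0$.*

In [22] this is stated for polynomial rings. The version above follows by writing $A$ as a quotient of a polynomial ring and taking the preimages of $T$ and $I$.

We now prove a general representation theorem. A test state at a minimizer has a positive semidefinite matrix of second moments, whereas (SOSC) speaks about one critical direction at a time. Condition (ii) below forces that matrix to have rank at most one, apart from directions to which Lemma 3.2 applies. It involves only the finitely many lists $\mathcal M_{kl}$, so it can be arranged without knowing where the minimizers are.

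**Theorem 3.1.** *Let $A$ be a finitely generated commutative $\mathbb R$-algebra with an Archimedean preordering $T$. Fix a homomorphism $\mathbb R[x]\to A$, and denote polynomials and their images by the same symbols. Assume:*

*(i) $w^\top Gw\in T$ for all $w\in\mathbb R[x]^m$;*

*(ii) for every $\chi\in X_T$, with $\bar x=(\chi(x_1),\dots,\chi(x_n))$, there is $p_0\in\mathcal M(\bar x)$ such that each $p\in\mathcal M(\bar x)$ satisfies an equation $bp=cp_0$ with $b,c\in A$ and $\chi(b)\ne0$.*

*If (SOSC) holds at every global minimizer of (1), then there are finitely many global minimizers. If $z_1,\dots,z_\nu$ generate their vanishing ideal in $\mathbb R[x]$, then*

$$f-f^*-\varepsilon\sum_jz_j^2\in T\quad\text{for some }\varepsilon>0. \tag{11}$$

*Proof.* Assume $f^*=0$. Suppose that a sequence of distinct minimizers converges to $\bar x$ along a limiting unit direction $d$. As the $g_v$ are nonnegative on $F$, (6) shows that $d$ is critical, and (7) gives $q_\Lambda(d)\le0$ for every multiplier. This contradicts (SOSC). By compactness there are finitely many minimizers $x^1,\dots,x^s$.

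Let $\mathfrak m_i\subset\mathbb R[x]$ be the maximal ideal of $x^i$, and put $J=\bigcap_i\mathfrak m_i$. The $\mathfrak m_i$ are pairwise comaximal, so $J^2=\bigcap_i\mathfrak m_i^2$. Choose polynomials $e_i$ with $e_i(x^j)=\delta_{ij}$ and a multiplier $\Lambda_i$ at each $x^i$. With $g_{\Lambda_i}$ formed at $x^i$, put

$$h=\sum_ie_i^2g_{\Lambda_i},\qquad u=h+\sum_jz_j^2 .$$

By (i), $h\in T$. By (7), $f-h$ and its gradient vanish at every $x^i$, so $f-h\in J^2$.

Let $I$ be the ideal of $A$ generated by $h$ and the products $z_jz_k$. It contains $f$ and $u$, and both $u\pm h$ and $u\pm z_jz_k$ lie in $T$. By (i), every $\chi\in X_T$ lies over a point $\bar x\in F$. Hence $\chi(f)\ge0$. If $\chi(f)=0$, then $\bar x$ is a minimizer and $\chi(u)=0$. By Lemma 3.3, and since $h\in T$, it suffices to prove $\varphi(f)>0$ for each test state $\varphi$ at such a $\chi$.

Let $\bar x=x^i$, and abbreviate $e=e_i$, $\mathfrak m=\mathfrak m_i$ and $\xi=x-\bar x$. All derivatives below are taken at $\bar x$. Since $e\xi_j\in J$, we can define a matrix $X$ by

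$$X_{jk}=\varphi(e^2\xi_j\xi_k).$$

It is positive semidefinite. Every $p\in\mathfrak m^2$ is a combination of the $\xi_j\xi_k$ with polynomial coefficients, so $e^2p\in I$, and (10) gives

$$\varphi(e^2p)=\tfrac12\nabla^2p\bullet X\qquad(p\in\mathfrak m^2). \tag{12}$$

In particular,

$$\varphi(e^2pp')=\nabla p^\top X\nabla p'\qquad(p,p'\in\mathfrak m). \tag{13}$$

If $X=0$, then $\varphi(p)=\varphi(e^2p)=0$ for all $p\in J^2$. As $f-u\in J^2$, this gives $\varphi(f)=1$. So assume $X\ne0$.

Take $p_0$ from (ii). Multiply $bp=cp_0$ by $e^2\xi_j$ and apply (10) and (13). This yields

$$\chi(b)X\nabla p=\chi(c)X\nabla p_0 .$$

So for each $p\in\mathcal M(\bar x)$ there is a real $\lambda_p$ with $X\nabla p=\lambda_pX\nabla p_0$. Let $\kappa=\nabla p_0^\top X\nabla p_0$. Put $d=\kappa^{-1/2}X\nabla p_0$ if $\kappa>0$, and $d=0$ otherwise. By the Cauchy–Schwarz inequality, $X-dd^\top\succeq0$. In both cases $X\nabla p=\lambda_p\sqrt\kappa\,d$ and $d^\top\nabla p=\lambda_p\sqrt\kappa$, so $X-dd^\top$ annihilates every $\nabla p$. Consequently

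$$X=dd^\top+\sum_jt_jt_j^\top, \tag{14}$$

where the sum may be empty, and each $t_j$ is nonzero and satisfies the hypothesis of Lemma 3.2. That lemma and (SOSC) imply

$$q_\Lambda(t_j)>0\quad\text{for all }j\text{ and all multipliers }\Lambda. \tag{15}$$

Next we show that $d$ or $-d$ is critical. Since $f\in I$, (10) gives $\varphi(e^2\xi_jf)=0$ for all $j$. By (13) this means $X\nabla f=0$, whence $d^\top\nabla f=0$. For $v,v'\in\ker\bar G$, the element $e^2g_vg_{v'}$ lies in $I\cap T$. Using (6), (13), (14) and Lemma 3.2, we find

$$0\le\varphi(e^2g_vg_{v'})=\big(v^\top G'(d)v\big)\big(v'^\top G'(d)v'\big).$$

So the form of $G'(d)$ does not change sign on $\ker\bar G$. Replacing $d$ by $-d$ if necessary, we may assume that $d$ is critical.

If $d\ne0$, choose a multiplier $\Lambda$ with $q_\Lambda(d)>0$. If $d=0$, choose any multiplier. By (7), $f-g_\Lambda\in\mathfrak m^2$. Hence $e^2g_\Lambda=e^2f-e^2(f-g_\Lambda)$ lies in $I$, and it lies in $T$ by (i). From (12), (14) and (15) we conclude

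$$\varphi(f)=\varphi(e^2f)\ \ge\ \varphi\big(e^2(f-g_\Lambda)\big)=\tfrac12q_\Lambda(d)+\tfrac12\sum_jq_\Lambda(t_j)>0,$$

where the last inequality uses $X\neq0$. □

**Remark 3.1.** Condition (ii) cannot be omitted: take $A=\mathbb R[x]$ and $T=T(g)$ in Proposition 2.1(b) or (c). The minors of $G$ compensate for the lack of strict complementarity, and the minors of $C$ for the lack of a unique multiplier.

We can now prove the attainability theorem. It assumes no constraint qualification and no strict complementarity. In contrast to [18, Theorem 3.2], the gradients at different minimizers need not be related.

**Theorem 3.2.** *Suppose that (SOSC) holds at every global minimizer of the compact problem (1). Then:*

*(a) for all sufficiently large $r$, both (4) and (5) are attained, with common value $f^*$;*

*(b) given $k$, for all sufficiently large $r$ every solution of (4) agrees, on the polynomials in $x$ of degree at most $k$, with a convex combination of evaluations at global minimizers.*

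*Proof.* Let $A=\mathbb R[\zeta]/(E_j)_j$, and let $T$ consist of the sums of squares in $A$. By Proposition 2.2, $T$ is Archimedean. Condition (i) holds because $w^\top Gw=\sum_i\big(y_i(U^\top w)_i\big)^2$ in $A$.

To verify (ii), fix $\chi$ and let $A_\chi$ be the localization of $A$ at $\ker\chi$. Let $k_0$ and $l_0$ be the ranks of $G(\bar x)$ and $C(\bar x)$. Exactly $k_0$ of the $y_i^2$ and exactly $l_0$ of the $\sigma_i$ are units of $A_\chi$.

The matrices $U,V,W$ are invertible over $A$. By the Cauchy–Binet formula, the minors of a given order of $G$, or of $C$, generate the same ideal as those of its diagonal form in (3). So the ideal of $A_\chi$ generated by $\mathcal M(\bar x)$ is generated by those $\tau_i$ with $\chi(\tau_i)=0$. For each pair $i<j$, one of $c_{ij},s_{ij}$ is a unit, so one of $\tau_i,\tau_j$ divides the other. The ideal is therefore principal.

By Nakayama's lemma, this ideal is generated by a single member $p_0$ of $\mathcal M(\bar x)$. Clearing denominators gives (ii).

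Theorem 3.1 now shows that $f-f^*-\varepsilon\sum_jz_j^2\in K_r$ for large $r$. In particular, $\gamma=f^*$ is feasible for (5). Evaluation at a solution of (3) lying over a minimizer is feasible for (4), with value $f^*$. Weak duality proves (a).

If $L$ solves (4), then $L(z_j^2)=0$ for all $j$. By the Cauchy–Schwarz inequality, $L(z_jp)=0$ whenever $\deg p\le r$. For large $r$, therefore, $L$ annihilates all members of $J$ up to any prescribed degree. In particular it annihilates $p-\sum_ip(x^i)e_i^2$ for $\deg p\le k$. Thus $L(p)=\sum_iL(e_i^2)\,p(x^i)$. The weights are nonnegative, and $p=1$ shows that they sum to one. □

For scalar constraints, Theorem 3.1 also gives a certificate in the original variables, with a uniform denominator in the sense of Reznick [17]. Put

$$\rho_{kl}=\sum_{p\in\mathcal M_{kl}}p^2,$$

and let $D$ be the product of those $\rho_{kl}$ that are not identically zero. Each $\rho_{kl}$ is the sum of an elementary symmetric function of the eigenvalues of $G^2$ and one of the eigenvalues of $C^\top C$. The polynomial $D$ depends only on the constraints, and its degree is at most $2m(m+1)^2\deg G$.

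**Corollary 3.1.** *If the constraints are scalar and (SOSC) holds at every global minimizer, then $D^{2r}(f-f^*)\in T(g)$ for some $r$.*

*Proof.* Let $A\subset\mathbb R(x)$ be generated by $x$ and all fractions $pp'/\rho_{kl}$ with $p,p'\in\mathcal M_{kl}$ and $\rho_{kl}\ne0$. Let $T$ be the preordering of $A$ generated by $g$. The $x_i$ are bounded by Schmüdgen's theorem. The fractions are bounded because $\sum_{p,p'}(pp'/\rho_{kl})^2=1$. So $T$ is Archimedean, and (i) is clear.

Condition (ii) is trivial if the relevant $\rho=\rho_{kl}$ is zero. Otherwise $\sum_pp^2/\rho=1$, so $\chi(p_0^2/\rho)\ne0$ for some $p_0$, and

$$(p_0^2/\rho)\,p=(p_0p/\rho)\,p_0 .$$

Apply Theorem 3.1 and clear denominators. □

Conversely, if $F$ is the closure of its interior, then $D^{2r}(f-\gamma)\in T(g)$ implies $f\ge\gamma$ on $F$. In that case Corollary 3.1 yields a valid hierarchy without additional variables.

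Under a constraint qualification, the hypothesis can be stated without derivatives.

**Corollary 3.2.** *The conclusions of Theorem 3.2 and Corollary 3.1 hold in each of the following cases.*

*(a) The constraints are scalar and affine, $f$ is quadratic, and there are finitely many global minimizers.*

*(b) The constraints are scalar, and at each global minimizer $\bar x$ the active constraints are affine or satisfy the Mangasarian–Fromovitz condition. Moreover, for some $c>0$ and $0<\alpha<3$,*

$$f(x)\ge f^*+c\|x-\bar x\|^\alpha\quad\text{for all }x\in F\text{ near }\bar x .$$

*Proof.* In case (a), (SOSC) was verified in Section 2.

In case (b), a multiplier exists, and near $\bar x$ the distance to $F$ is bounded by a constant times the constraint violation; see [4]. Suppose that some critical $d\ne0$ has $q_\Lambda(d)\le0$ for all multipliers. Linear programming duality gives a vector $w$ with

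$$w^\top\nabla f+d^\top\nabla^2f\,d\le0,\qquad w^\top\nabla g_i+d^\top\nabla^2g_i\,d\ge0\quad\text{for all active }i.$$

For $t\downarrow0$, the point $\bar x+td+\frac12t^2w$ violates the constraints by $O(t^3)$ and has value at most $f^*+O(t^3)$. A nearest feasible point obeys the same bound on the value, and its distance from $\bar x$ is of order $t$. This contradicts $\alpha<3$. □

Since $K_r$ does not depend on $f$, these results also apply to conic programs. Suppose a linear function of $\eta$ is optimized subject to $f_0+\sum_i\eta_if_i\ge0$ on $F$. If at some solution this polynomial satisfies (SOSC) at all its zeros in $F$, then that solution remains feasible when nonnegativity is replaced by membership in $K_r$, for large $r$.

The level $r$ cannot be bounded in terms of the constraints and $\deg f$ alone. Otherwise, on the simplex of Proposition 2.1(b), a single $K_r$ would contain all strictly copositive forms. Semidefinite representability is preserved under closure, so the $5\times5$ copositive cone would be semidefinite representable. Bodirsky et al. [3] proved that it is not.

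## 4. Limits of dual attainability

A *spectrahedral shadow* is an affine image of the solution set of a linear matrix inequality. By a *semidefinite hierarchy for $F$* we mean any countable family of spectrahedral shadows, each consisting of polynomials that are nonnegative on $F$. It *certifies* $f$ if one of its members contains $f-f^*$.

The cones $K_r\cap\mathbb R[x]$ are an example. The definition also allows other auxiliary variables, denominators and subdivisions, provided they are chosen independently of the objective. The obstruction below adapts Scheiderer's argument for spectrahedral shadows [20]; see also Fawzi [8].

**Theorem 4.1.** *For each of the following properties there is a compact set $F$, given by scalar constraints, such that every semidefinite hierarchy for $F$ fails to certify some objective with that property.*

*(a) The minimizer $\bar x$ is unique, and $f\ge f^*+c\|x-\bar x\|^2$ on $F$ for some $c>0$.*

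*(b) The Mangasarian–Fromovitz condition holds on all of $F$, the minimizer $\bar x$ is unique, and $f\ge f^*+c\|x-\bar x\|^3$ on $F$ for some $c>0$.*

*(c) $F$ is a box, and $f-f^*$ is at least the squared distance to the set of minimizers.*

*Proof.* The form

$$\omega(y)=y_1^2y_2^2+y_2^2y_3^2+y_3^2y_1^2+y_4^4-4y_1y_2y_3y_4$$

is nonnegative but not a sum of squares; see Choi and Lam [6]. Let $B=(0,1)^4$. In each case we construct objectives $f_a$, $a\in B$, which have the stated property and minimum zero, and which depend polynomially on $a$. We also construct a polynomial map $\gamma:(0,1)\times B\to F$ such that, for some $k\in\{1,2\}$,

$$f_a(\gamma(t,y))=t^k\big(\omega(y-a)+t\big). \tag{16}$$

For (c), take $F=[0,1]^5$, $f_a(t,y)=t\,\omega(y-a)+t^2$, and let $\gamma$ be the identity.

For (a) and (b), index the coordinates of $x\in\mathbb R^{70}$ by the exponents $\beta\in\mathbb N^4$ with $|\beta|\le4$. Put $v(y)=(y^\beta)_\beta$, and let $\ell_a$ be the linear form with $\ell_a(v(y))=\omega(y-a)$. Denote the unit exponents by $\epsilon_i$, and define

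$$P=\{x:x_0\le1,\ 0\le x_\beta\le x_0\text{ for }\beta\ne0\},\qquad
b_{\beta i}=x_0x_{\beta+\epsilon_i}-x_\beta x_{\epsilon_i}\quad(|\beta|\le3).$$

Let $\delta(x)=\max_{\beta,i}|b_{\beta i}(x)|$. For $x\in P$ with $x_0>0$, put $y_i=x_{\epsilon_i}/x_0\in[0,1]$. Induction on $|\beta|$ gives $|x_0x_\beta-x_0^2y^\beta|\le|\beta|\,\delta(x)$. Hence there is $M>0$ with

$$x_0\ell_a(x)\ge-M\delta(x)\qquad(x\in P,\ a\in B).$$

For (a), take

$$F=\{x\in P:b_{\beta i}(x)=0\text{ for all }\beta,i\},\qquad f_a=\ell_a+x_0^2,\qquad\gamma(t,y)=t\,v(y).$$

On $F$ we have $f_a\ge x_0^2\ge\|x\|^2/70$.

For (b), take

$$F=\{(x,s):x\in P,\ \pm b_{\beta i}(x)\le s\le2\},\qquad f_a=(M+1)s+x_0\ell_a+x_0^3,$$

with $\gamma(t,y)=(t\,v(y),0)$. Then $f_a\ge s+x_0^3$ on $F$, which gives cubic growth. To verify the Mangasarian–Fromovitz condition, move $x$ towards an interior point of $P$. If $s<2$, increase $s$ at a sufficiently large rate. If $s=2$, decrease it; the lower bounds on $s$ are then inactive, since $\delta\le1$ on $P$.

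It remains to show that (16) prevents a hierarchy from containing all $f_a$. Suppose that one does. For each member $\mathcal K$, the set $\{a\in B:f_a\in\mathcal K\}$ is semialgebraic. Countably many of these sets cover $B$, so one of them contains an open box $B'$.

Write the corresponding member as $\mathcal K=\{\pi(\eta):\mathcal A(\eta)\succeq0\}$, with $\pi$ and $\mathcal A$ affine. Restrict $\eta$ to the affine hull of its feasible set and remove the common kernel of the matrices. We may then assume $\mathcal A(\eta^0)\succ0$ for some $\eta^0$. We also append a constant diagonal entry $1$ to $\mathcal A$.

For fixed $(t,y)$, the affine function $\eta\mapsto\pi(\eta)(\gamma(t,y))$ is nonnegative wherever $\mathcal A(\eta)\succeq0$. By semidefinite duality under Slater's condition, there is a square matrix $Y(t,y)$ with

$$\pi(\eta)(\gamma(t,y))=\mathcal A(\eta)\bullet Y(t,y)Y(t,y)^\top\quad\text{for all }\eta. \tag{17}$$

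By semialgebraic choice, we may take $Y$ semialgebraic. Setting $\eta=\eta^0$ shows that $Y$ is bounded.

We use Puiseux's theorem with parameters; see Pawłucki [16]. For a bounded semialgebraic map $Y$ on $(0,1)\times B'$, it provides an integer $p\ge1$ and a point $a\in B'$ such that $(\theta,y)\mapsto Y(\theta^p,y)$ extends from $\theta>0$ to an analytic map near $(0,a)$.

For this $a$, choose $\eta$ with $\pi(\eta)=f_a$ and $\mathcal A(\eta)\succeq0$. Let $\psi_j(\theta,y)$ be the entries of $\mathcal A(\eta)^{1/2}Y(\theta^p,y)$. By (16) and (17),

$$\theta^{pk}\big(\omega(y-a)+\theta^p\big)=\sum_j\psi_j(\theta,y)^2 .$$

Lowest-order terms cannot cancel in a sum of real squares. Comparing the lowest powers of $\theta$ shows that $\omega(y-a)$ is a sum of squares of power series in $y-a$. Comparing the lowest homogeneous parts then shows that $\omega$ is a sum of squares of quadratic forms, a contradiction. □

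By part (a), quadratic growth cannot replace (SOSC) in Theorem 3.2 when no constraint qualification holds. By part (b), the range $\alpha<3$ in Corollary 3.2 cannot be enlarged under the Mangasarian–Fromovitz condition. By part (c), quadratic growth away from a continuum of minimizers does not suffice, even on a box. None of these restrictions can be removed by choosing another objective-independent semidefinite hierarchy.
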